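\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Err}{\mathrm{Err}_n}
\newcommand{\Rn}{\mathrm{R}_n}
\newcommand{\wt}{\hat{\theta}_n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\KL}{KL}

\title{Sparsest Designs and Minimax Rates\\for Human Preference Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference models are trained on costly human annotations, and optimal designs tell us which lists of answers to annotate. The matrix Kiefer-Wolfowitz theorem of Mukherjee et al.\ gives a design of value $d$ on at most $d(d+1)/2$ lists, where $d$ is the number of features. We determine how many lists are needed at every accuracy. For value $(1+\varepsilon)d$, the worst-case number is $\Theta(\min\{d+d/\varepsilon,\,d^2\})$, and it is $(1+o(1))(d+d/\varepsilon)$ when $d$ and $\varepsilon d$ tend to infinity. The upper bound holds for lists of any rank, and the lower bound holds for designs with any weights. We then use sparse designs to learn from absolute and ranking feedback. With $n$ rankings of $K$ items from $L$ lists, the maximum prediction error drops from $O(K^6d^2/n)$ to $O(Kd\min\{d,\log L\}/n)$ once $n=\Omega(d\log(dK))$. Finally, we prove matching minimax lower bounds in both feedback models, which also apply to adaptive algorithms.
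\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{reinforcement learning from human feedback (RLHF)}, a reward model is fitted to human judgments of candidate answers \cite{ouyang}. A judgment can be a score for each answer or a ranking of the answers, and rankings are usually described by the \emph{Plackett-Luce (PL)} model \cite{plackett,zhu}. Judgments are expensive, so it matters which questions are sent to the annotators.

Mukherjee et al.~\cite{mukherjee} cast this choice as an optimal design problem. There are $L$ \emph{lists} of $K$ \emph{items}, rewards are linear in $d$ features, and an agent may ask for feedback $n$ times. Their main theorem is a matrix version of the Kiefer-Wolfowitz theorem \cite{kw}. It provides a distribution over at most $d(d+1)/2$ lists under which the normalized prediction variance of every list is at most $d$. From it they derive bounds on the prediction error and ranking loss of their algorithm, Dope. They leave lower bounds open.

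The size of the support governs both the cost of rounding a design and how often each list can be repeated. It is therefore natural to ask how small the support can be if we accept variance $(1+\varepsilon)d$. For matrices, spectral sparsification gives $O(d/\varepsilon^2)$ lists when $\varepsilon\le1$ \cite{silva}. For vectors, where the question is tied to coresets for the minimum-volume enclosing ellipsoid, the bound $O(d\log\log d+d/\varepsilon)$ \cite{kumar,todd} was improved to $O(d/\varepsilon)$ by local search \cite{madan,bhaskara}. We know of no matching lower bound, even for vectors. The difficulty is that a design chooses real weights in addition to its support.

Our results are the following.
\begin{enumerate}
\item We find the sharp trade-off between support and variance in the matrix Kiefer-Wolfowitz theorem (Section~\ref{sec:design}). With $s$ equally weighted lists of any rank, variance $ds/(s-d+1)$ is always attainable. For $s=o(d^2)$ with $s/d$ bounded away from $1$, no choice of weights improves the worst-case excess over $d$, even in its leading constant.
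\item For absolute feedback, we bound the prediction error and ranking loss at every budget $n\ge d$, with no integrality assumption (Section~\ref{sec:absolute}).
\item For ranking feedback, we repeat each of $3d$ lists many times and regress nearly unbiased log-odds on the features (Section~\ref{sec:ranking}). This saves a factor $K^5$ in the prediction error and replaces one factor $d$ by $\min\{d,\log L\}$.
\item We show that both prediction error rates, and both ranking loss exponents, are minimax optimal up to absolute constants (Section~\ref{sec:lower}).
\end{enumerate}
Table~\ref{tab:comparison} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
& Mukherjee et al.~\cite{mukherjee} & This work\\
\midrule
Support for value $(1+\varepsilon)d$ & $d(d+1)/2$ & $(1+o(1))(d+d/\varepsilon)$\\
Prediction error, absolute & $O(d^2/n)$ & $\Theta(d\min\{d,\log L\}/n)$\\
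Prediction error, ranking & $O(K^6d^2/n)$ & $\Theta(Kd\min\{d,\log L\}/n)$\\
Misordering a gap $\Delta$, ranking & $\exp[-\Omega(\Delta^2n/(K^4d))+d]$ & $\exp[-\Theta(\Delta^2n/d)]$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds, with prediction errors at constant confidence. The parameter ranges are given in the theorems.}
\label{tab:comparison}
\end{table}

\section{Setting}
\label{sec:setting}

\textbf{Notation:} We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A random vector $\xi$ is $\nu^2$-sub-Gaussian if $\E\exp[v^\top\xi]\le\exp[\nu^2\|v\|^2/2]$ for all $v$. Throughout, $d\ge2$ and $K\ge2$. For $\delta\in(0,1)$, we put
\[
\Lambda=\min\{d,\log L\}+\log(2/\delta)\,.
\]

\noindent\textbf{Setup:} We use the model of \cite{mukherjee}. Item $k\in[K]$ of list $i\in[L]$ has a known feature vector $x_{i,k}\in\R^d$ and mean reward $x_{i,k}^\top\theta_*$, with $\theta_*$ unknown. Let $z_{i,j,k}=x_{i,j}-x_{i,k}$. The agent makes $n$ queries, each of one list, and then reports an estimate $\wt$ and an order for every list.

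\medskip\noindent\textbf{Feedback model:} A query of list $i$ is answered in one of two ways, with fresh randomness each time.

(1) \emph{Absolute feedback} consists of the $K$ numbers $x_{i,k}^\top\theta_*$, each perturbed by independent $1$-sub-Gaussian noise. The list is represented by the matrix $A_i=[x_{i,k}]_{k\in[K]}$.

(2) \emph{Ranking feedback} is a permutation from the PL model. Equivalently \cite{yellott}, the $K$ mean rewards are perturbed by independent standard Gumbel variables, and only their order is revealed. In particular, $j$ precedes $k$ with probability $1/(1+\exp[-z_{i,j,k}^\top\theta_*])$. The list is represented by $A_i=[z_{i,j,k}]_{j<k}$.

In both models, the columns of $A_1,\dots,A_L$ are assumed to span $\R^d$.

\medskip\noindent\textbf{Objective:} The \emph{maximum prediction error} is
\[
\Err=\max_{i\in[L]}\|A_i^\top(\wt-\theta_*)\|^2\,.
\]
The \emph{gap} of a pair is $\Delta_{i,j,k}=|z_{i,j,k}^\top\theta_*|$. Let $\cP$ be the set of triples $(i,j,k)$ with $j<k$ and a positive gap. The \emph{ranking loss} $\Rn$ counts the pairs in $\cP$ that are reported in the wrong order. These are the objectives of \cite{mukherjee}, except that we also allow ties.

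Apart from \cite{mukherjee}, the nearest works on ranking feedback are Thekumparampil et al.~\cite{thekumparampil} and Lee et al.~\cite{lee}, in which the agent assembles the lists itself. We discuss them in Appendix~\ref{sec:related}.

\section{Optimal Design and Sparse Matrix Kiefer-Wolfowitz}
\label{sec:design}

In this section, a \emph{family} is any collection $A_1,\dots,A_L\in\R^{d\times M}$ whose columns span $\R^d$. A \emph{design} is a probability distribution $\pi$ on $[L]$. Its \emph{value} is
\[
g(\pi)=\max_{i\in[L]}\Tr(A_i^\top V_\pi^{-1}A_i)\,,\qquad V_\pi=\sum_{i=1}^L\pi(i)A_iA_i^\top\,,
\]
with $g(\pi)=\infty$ if $V_\pi$ is singular. Theorem~1 of \cite{mukherjee} states that the minimum of $g$ is $d$, that the minimizers are the maximizers of $\log\det V_\pi$, and that some minimizer has at most $d(d+1)/2$ support points. Let $s_*(d,\varepsilon)$ be the least $s$ such that every family in dimension $d$, for all $L$ and $M$, has a design with $|\supp\pi|\le s$ and $g(\pi)\le(1+\varepsilon)d$.

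\begin{theorem}[Sparse matrix Kiefer-Wolfowitz]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every family and every integer $s\ge d$, the uniform distribution $\pi$ on some multiset of $s$ lists satisfies
\[
g(\pi)\le d\left(1+\frac{d-1}{s-d+1}\right).
\]
\item[(b)] Fix $c_0>0$. Let $d\to\infty$ along any sequence of integer pairs $(d,s)$ with $s\ge(1+c_0)d$ and $s=o(d^2)$. There are families of unit vectors $(M=1)$ on which every design with $|\supp\pi|\le s$ satisfies
\[
g(\pi)\ge d\left(1+(1-o(1))\frac{d}{s-d}\right).
\]
\item[(c)] Uniformly over $d\ge2$ and $\varepsilon>0$, we have $s_*(d,\varepsilon)=\Theta(\min\{d+d/\varepsilon,\,d^2\})$. If $d\to\infty$ and $\varepsilon d\to\infty$, then
\[
s_*(d,\varepsilon)=(1+o(1))\,(d+d/\varepsilon)\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof outline]
Part (a) comes from Lemma~\ref{lem:exchange} below. For (b), we take normalized Gaussian vectors and bound $\Tr(V_\pi)\Tr(V_\pi^{-1})$ from below. We delete the coordinates one at a time and show that this product is large if regressing each deleted coordinate on the remaining ones gives large coefficients. By the Gauss-Markov theorem, weights can only increase the covariance of these coefficients. So any fixed weights fail with probability $\exp[-\Omega(d^2)]$, however uneven they are. Volume sampling reduces all sparse weights to $\exp[O(s)]$ candidates, and a union bound applies. Part (c) follows from (a) and (b). Appendix~\ref{sec:main proof} has all details.
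\end{proof}

Letting $s\to\infty$ in (a) recovers the value $d$. At $\varepsilon=1$, the theorem says that $2d-2$ lists always give value at most $2d$, and that $(2-o(1))d$ lists can be necessary. Padding with zero columns extends (b) to every $M$.

The designs in (a) are found by the classical \emph{exchange method} with a tolerance $\zeta\ge0$. It maintains lists $i_1,\dots,i_s$, with repeats allowed, and the matrix
\[
S=\sum_{t=1}^sA_{i_t}A_{i_t}^\top\,.
\]
To start, pick $d$ columns of the family, each as far as possible from the span of those picked before. Let $i_1,\dots,i_d$ be the lists that contain them, and fill the other slots arbitrarily. Then, while replacing one $i_t$ by some $i\in[L]$ multiplies $\det S$ by more than $1+\zeta$, make that swap.

\begin{lemma}
\label{lem:exchange}
For $s\ge d$, the exchange method stops with $S\succ0$ and
\[
\max_{i\in[L]}\Tr(A_i^\top S^{-1}A_i)\le\frac{d+\zeta s}{s-d+1}\,.
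\]
If $\zeta>0$, it makes at most $d\log(sM)/\log(1+\zeta)$ swaps.
\end{lemma}

For $M=1$, this bound is due to Madan et al.~\cite{madan} and, with the tolerance, to Bhaskara et al.~\cite[Lemma 3.4]{bhaskara}. Their proofs use rank-one update formulas. Appendix~\ref{sec:exchange proof} shows that nothing is lost at higher rank.

\section{Learning with Absolute Feedback}
\label{sec:absolute}

We describe the algorithm first and then give its two guarantees. Given Lemma~\ref{lem:exchange}, both follow from standard concentration.

\subsection{Algorithm}

Run the exchange method with $s=n\ge d$ and $\zeta=0$. Query $i_t$ in round $t$, and call the feedback $y_t\in\R^K$. Compute the least-squares estimate
\begin{equation}
\wt=S^{-1}\sum_{t=1}^sA_{i_t}y_t\,,
\label{eq:estimator}
\end{equation}
and sort every list by $x_{i,k}^\top\wt$. The choice $\zeta=1/n$ guarantees polynomially many swaps, and only changes $d/(n-d+1)$ to $(d+1)/(n-d+1)$ below.

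\subsection{Maximum Prediction Error Under Absolute Feedback}

\begin{theorem}[Maximum prediction error]
\label{thm:error absolute}
For every $n\ge d$, we have $\Err\le4d\Lambda/(n-d+1)$ with probability at least $1-\delta$.
\end{theorem}

See Appendix~\ref{sec:absolute proof} for the proof. The bound in \cite{mukherjee} is $O(d(d+\log(1/\delta))/n)$. It assumes integer allocations, or up to $d(d+1)/2$ extra queries for rounding. For single feature vectors, the gain from a finite $L$ is well known \cite{lattimore} and is pointed out in \cite{mukherjee}.

\subsection{Ranking Loss Under Absolute Feedback}

\begin{theorem}[Ranking loss]
\label{thm:loss absolute}
For every $n\ge d$,
\[
\E[\Rn]\le\sum_{(i,j,k)\in\cP}\exp\left[-\frac{\Delta_{i,j,k}^2(n-d+1)}{4d}\right].
\]
\end{theorem}

This is also proved in Appendix~\ref{sec:absolute proof}. The exponent has the same order as in \cite{mukherjee}. The gain is that no rounding is needed.

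\section{Learning with Ranking Feedback}
\label{sec:ranking}

Our only assumption for ranking feedback is that rewards within a list are not far apart.

\begin{assumption}
\label{ass:bounded}
All gaps satisfy $\Delta_{i,j,k}\le2$.
\end{assumption}

This is weaker than the assumption of \cite{mukherjee}, which is
\begin{equation}
\|x_{i,k}\|\le1\text{ for all }i,k\,,\qquad\|\theta_*\|\le1\,,\qquad\theta_*^\top\mathbf{1}_d=0\,.
\label{eq:unit ball}
\end{equation}

\subsection{Algorithm}

Run the exchange method with $s=3d$ and $\zeta=1/3$. By Lemma~\ref{lem:exchange}, it makes $O(d\log(dK))$ swaps and ensures
\begin{equation}
\Tr(A_i^\top S^{-1}A_i)\le1\quad\text{for all }i\in[L]\,.
\label{eq:trace one}
\end{equation}
For each slot $t\in[s]$, query list $i_t$ exactly $m=\lfloor n/(3d)\rfloor$ times. Let $N_{t,j,k}$ count how many of these $m$ rankings put $j$ before $k$. With the harmonic numbers $H_N=\sum_{\ell=1}^N1/\ell$, define
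\[
h(N)=H_{\max\{N,\lfloor m/18\rfloor\}}\,,\qquad\psi(N)=h(N)-h(m-N)\,.
\]
Set $y_t=(\psi(N_{t,j,k}))_{j<k}$, compute $\wt$ by \eqref{eq:estimator}, and sort every list by $x_{i,k}^\top\wt$.

The statistic $\psi(N_{t,j,k})$ estimates the log-odds $z_{i_t,j,k}^\top\theta_*$ with bias $\exp[-\Omega(m)]$. This is where sparsity is used. Since there are only $3d$ slots, the bias is negligible at a nearly linear budget.

\subsection{Maximum Prediction Error Under Ranking Feedback}

\begin{theorem}[Maximum prediction error]
\label{thm:error ranking}
Let Assumption~\ref{ass:bounded} hold and $n\ge435\,d\log(7dK)$. Then $\Err\le CKd\Lambda/n$ with probability at least $1-\delta$, for an absolute constant $C$.
\end{theorem}

See Appendix~\ref{sec:ranking proof} for the proof. The bound in \cite{mukherjee} is $O(K^6d(d+\log(1/\delta))/n)$. The estimate $\wt=0$ has error at most $2K^2$, so that bound is informative only for $n=\Omega(K^4d^2)$, well inside our range. For bounded $K$, our budget condition can be dropped by reporting $\wt=0$ whenever it fails. Indeed, $d\le KL$ gives $\log(7dK)\le\min\{d,\log L\}+\log(7K^2)=O(\Lambda)$.

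\subsection{Ranking Loss Under Ranking Feedback}

\begin{theorem}[Ranking loss]
\label{thm:loss ranking}
Under the conditions of Theorem~\ref{thm:error ranking}, for an absolute constant $C$,
\[
\E[\Rn]\le2\sum_{(i,j,k)\in\cP}\exp\left[-\frac{\Delta_{i,j,k}^2\,n}{C\,\omega_{i,j,k}\,d}\right],\qquad\omega_{i,j,k}=\frac K2\|z_{i,j,k}\|_{S^{-1}}^2\,.
\]
Every $\omega_{i,j,k}$ is at most $1$, and their average over the pairs of any list is at most $1/(K-1)$.
\end{theorem}

This is also proved in Appendix~\ref{sec:ranking proof}. The exponent in \cite{mukherjee} is $-\Delta_{i,j,k}^2n/(CK^4d)+d$. Both $K^4$ and the additive $d$ disappear, and for most pairs the exponent now improves linearly with $K$.

\section{Lower Bounds}
\label{sec:lower}

In this section, an algorithm may be randomized and may choose each query based on all earlier feedback. The noise in absolute feedback is standard Gaussian.

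\begin{theorem}[Minimax lower bounds]
\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold in both feedback models.
\begin{enumerate}
\item[(a)] Let $L\ge d$, $\delta\le1/8$, and $n\ge d\Lambda$. There are $L$ lists of $K$ items such that, for every algorithm, some $\theta_*$ obeying Assumption~\ref{ass:bounded} gives, with probability at least $\delta$,
\[
\Err\ge c\,d\Lambda/n\quad\text{(absolute)}\,,\qquad\Err\ge c\,Kd\Lambda/n\quad\text{(ranking)}\,.
\]
If also $n\ge d^2\log d$, the instance can be taken to satisfy \eqref{eq:unit ball}.
\item[(b)] Let $0<\Delta\le1/2$ and $n\ge1$. There are $d$ lists of $K$ items such that, for every algorithm, some $\theta_*$ makes $\cP$ nonempty, makes all positive gaps equal to $\Delta$, and gives $\E[\Rn]\ge\frac14|\cP|\exp[-8\Delta^2n/d]$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof outline]
Each list has one item with a unit feature vector $v$, and $K-1$ items with feature vector $0$. A ranking then carries no more information than one noisy measurement of $v^\top\theta_*$, while the error in this quantity is counted $K-1$ times. We let $\theta_*$ range over a hypercube and use three testing arguments, one for each part of $\Lambda$. Appendix~\ref{sec:lower proof} has all details.
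\end{proof}

\section{Conclusions}

We determined the worst-case support of near-optimal designs over lists, with the leading constant whenever $\varepsilon\gg1/d$. In this range, arbitrary weights give no asymptotic worst-case advantage over the equal weights of the exchange method. The same designs give minimax rates for preference elicitation, and adaptivity cannot improve these rates.

Some questions remain. We do not know the leading constant of $s_*(d,\varepsilon)$ when $\varepsilon$ is of order $1/d$. For growing $K$, Theorem~\ref{thm:error ranking} does not cover budgets below order $d\log(dK)$. Under the stronger assumption \eqref{eq:unit ball}, our lower bound on the prediction error needs $n\ge d^2\log d$, and better rates may be possible below that. Finally, we have not optimized the constants in Section~\ref{sec:ranking} or tested the algorithms on data.

\appendix

\section{Proofs}

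We rely on the following standard facts and on the lemmas in Appendix~\ref{sec:lemmas}.
\begin{enumerate}
\item[(F1)] The least singular value of a $j\times s$ standard Gaussian matrix, $j\le s$, is below $\sqrt s-\sqrt j-t$ with probability at most $e^{-t^2/2}$ \cite{davidson}.
\item[(F2)] A $b$-Lipschitz function of a standard Gaussian vector falls $t$ or more below its median with probability at most $e^{-t^2/(2b^2)}$ \cite{boucheron}.
\item[(F3)] Let $Z=\sum_\ell\mu_\ell(\xi_\ell^2-1)$, with $\mu_\ell\ge0$ and independent standard Gaussian $\xi_\ell$. Each of the events $Z\le-2\|\mu\|\sqrt t$ and $Z\ge2\|\mu\|\sqrt t+2\|\mu\|_\infty t$ has probability at most $e^{-t}$ \cite{laurent}.
\item[(F4)] If a function $f$ of independent variables changes by at most $c_\ell$ when the $\ell$-th variable changes, then $f-\E f$ is $(\sum_\ell c_\ell^2/4)$-sub-Gaussian \cite{boucheron}.
\item[(F5)] For distributions $P,Q$ with $\kappa=\KL(P\|Q)$ and an event $B$, we have $P(B^c)+Q(B)\ge\max\{e^{-\kappa}/2,\,1-\sqrt{\kappa/2}\}$ and $\kappa\ge P(B)\log(1/Q(B))-\log2$. These are the Bretagnolle-Huber, Pinsker, and data processing inequalities \cite{tsybakov,lattimore}.
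\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main proof}

\textbf{Part (a).} Apply Lemma~\ref{lem:exchange} with $\zeta=0$ and note that $V_\pi=S/s$.

\medskip\noindent\textbf{Part (b).} Fix $\eta\in(0,1/11)$ and let $d$ be large. Put
\[
r=\frac d{s-d}\le\frac1{c_0}\,,\qquad L=\lceil s/\eta^2\rceil=o(d^2)\,.
\]
Let $\Gamma$ be a $d\times L$ standard Gaussian matrix with columns $\gamma_i$. The family consists of the vectors $x_i=\gamma_i/\|\gamma_i\|$.

For a positive-definite $j\times j$ matrix $V$, define the scale-invariant quantity
\[
\rho(V)=\Tr(V)\Tr(V^{-1})/j^2\,.
\]
For a positive-definite $d\times d$ matrix $V$, a permutation $\tau$ of $[d]$, and $j\in[d-1]$, define the regression coefficients
\[
\beta_j(V,\tau)=(V_{J,J})^{-1}V_{J,\tau(j+1)}\,,\qquad J=\{\tau(1),\dots,\tau(j)\}\,.
\]
Let $\cW$ be the set of nonnegative integer vectors $w\in\R^L$ with $\sum_iw_i=L$ and $d\le|\supp w|\le s$. Then $|\cW|\le\binom{2L-1}{L}\le4^L$. Almost surely, $V(w)=\sum_iw_i\gamma_i\gamma_i^\top$ is positive definite for all $w\in\cW$.

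\medskip\noindent\textbf{Step 1: Most regression coefficients are large.} Let $b_j=(1-2\eta)/(s-j)$. Call $j$ \emph{bad} for $(w,\tau)$ if $\|\beta_j(V(w),\tau)\|^2<jb_j$. We show that, with probability tending to $1$, every pair $(w,\tau)$ has at most $2\eta d$ bad indices.

Fix $w$, $\tau$, and a set $T\supseteq\supp w$ of exactly $s$ columns. Let $W$ be the diagonal matrix of the weights on $T$. Take $j$ with $\eta d\le j<d$. Let $G\in\R^{j\times s}$ consist of rows $\tau(1),\dots,\tau(j)$ of $\Gamma$, and let $y\in\R^s$ be row $\tau(j+1)$, all restricted to $T$. Then
\[
\beta_j=By\,,\qquad B=(GWG^\top)^{-1}GW\,.
\]
Since $BG^\top=I$ and $G^\top(GG^\top)^{-1}G$ is an orthogonal projection,
\begin{equation}
BB^\top\succeq BG^\top(GG^\top)^{-1}GB^\top=(GG^\top)^{-1}\,.
\label{eq:gauss markov}
\end{equation}
The right-hand side does not involve the weights.

Let $R$ and $\mu_1,\dots,\mu_j\le R/s$ be as in Lemma~\ref{lem:wishart}, and let $\mathcal E_j$ be the event $\sum_\ell\mu_\ell\ge(1-\eta)j/(s-j)$. It depends only on $G$. Given $G$, the vector $\beta_j$ is centered Gaussian with covariance $BB^\top$. By \eqref{eq:gauss markov} and the monotonicity of eigenvalues, $\|\beta_j\|^2$ stochastically dominates $\sum_\ell\mu_\ell\xi_\ell^2$, with $\xi_\ell$ as in (F3). Hence on $\mathcal E_j$,
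\[
\PP(j\text{ is bad}\mid G)\le\exp\left[-\frac{(\eta j/s)^2}{4jR^2/s^2}\right]\le\exp\left[-\frac{\eta^3d}{4R^2}\right].
\]
Now reveal the rows in the order $\tau$. The event $\mathcal E_j\cap\{j\text{ is bad}\}$ is determined by the first $j+1$ rows, and we have bounded its probability given the first $j$. So these events occur for all $j$ in a given set of $\lceil\eta d\rceil$ indices with probability at most $\exp[-\eta^4d^2/(4R^2)]$. There are at most $2^d$ such sets, and fewer than $\eta d$ indices lie below $\eta d$. With Lemma~\ref{lem:wishart}, the probability that $(w,\tau)$ has more than $2\eta d$ bad indices is at most
\[
2^d\exp\left[-\frac{\eta^4d^2}{4R^2}\right]+d\exp\left[-\frac{\eta^4d^2}{32R^3}\right].
\]
There are at most $4^Ld!=\exp[o(d^2)]$ pairs $(w,\tau)$, and a union bound gives the claim.

\medskip\noindent\textbf{Step 2: Choice of the family.} Let $E=\frac dL\sum_ix_ix_i^\top-I$, so that $\Tr E=0$. By (F3), with probability tending to $1$,
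\begin{equation}
d/2\le\|\gamma_i\|^2\le(1+\eta)d\quad\text{for all }i\in[L]\,.
\label{eq:norms}
\end{equation}
By (F1) with $t=\sqrt d$, and since $d/L\le\eta^2$, we also have $\Gamma\Gamma^\top\succeq(1-2\eta)^2L\,I$ with probability tending to $1$. Together these give $I+E\succeq(1-2\eta)^2(1+\eta)^{-1}I\succeq(1-5\eta)I$. The matrices $d\,x_ix_i^\top-I$ are independent and centered, with squared Frobenius norm $d^2-d$. So $\E\|E\|_F^2\le d^2/L$. By Markov's inequality, with probability at least $3/4-o(1)$,
\begin{equation}
E\succeq-5\eta I\,,\qquad\|E\|_F\le2d/\sqrt L\,.
\label{eq:isotropy}
\end{equation}
Fix a $\Gamma$ that satisfies \eqref{eq:norms}, \eqref{eq:isotropy}, and the conclusion of Step 1.

\medskip\noindent\textbf{Step 3: Every sparse design has a large $\rho$.} The sum $\sum_{j=1}^{d-1}1/(s-j)$ lies between $\log(1+r)-r/d$ and $r$, and each $b_j$ is at most $r/d$. So Lemma~\ref{lem:deletion} and Step 1 give, for every $w\in\cW$,
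\[
\log\rho(V(w))\ge\log(1+r)-r/d-2\eta r-4\eta r\ge\log(1+r)-7\eta r\,.
\]
Let $\pi$ be any design with $|\supp\pi|\le s$ and $V_\pi\succ0$. Then $V_\pi$ is a multiple of $\sum_ip_i\gamma_i\gamma_i^\top$ for a distribution $p$ with the same support. Lemma~\ref{lem:rounding} provides $w\in\cW$ with
\[
\frac{\rho(V(w))}{\rho(V_\pi)}\le1+\frac{4d}{L-d}\le1+4\eta^2r\le e^{\eta r}\,,
\]
where we used $L-d\ge(s-d)/\eta^2$. Therefore
\begin{equation}
\rho(V_\pi)\ge(1+r)e^{-8\eta r}\ge1+r\,(1-8\eta(1+1/c_0))\,.
\label{eq:rho}
\end{equation}

\noindent\textbf{Step 4: From $\rho$ to $g$.} Let $U=dV_\pi$ have eigenvalues $\lambda_\ell$. Since $\Tr U=d$,
\[
\Phi:=\sum_\ell\frac{(1-\lambda_\ell)^2}{\lambda_\ell}=\Tr U^{-1}-d=d\,(\rho(V_\pi)-1)\,.
\]
A maximum is at least an average, and $\Tr E=0$. Thus
\[
g(\pi)\ge\frac1L\sum_ix_i^\top V_\pi^{-1}x_i=\Tr((I+E)U^{-1})=d+\Phi+\Tr(E(U^{-1}-I))\,.
\]
Write $U^{-1}-I=Y_1+Y_2$, where $Y_1$ is the part on the eigenspaces with $\lambda_\ell\ge1/2$. Comparing eigenvalue by eigenvalue gives $\|Y_1\|_F^2\le2\Phi$, $Y_2\succeq0$, and $\Tr Y_2\le2\Phi$. By \eqref{eq:isotropy}, $\Tr(EY_2)\ge-10\eta\Phi$ and
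\[
|\Tr(EY_1)|\le2d\sqrt{2\Phi/L}\le\eta\Phi+\frac{2d^2}{\eta L}\le\eta\Phi+2\eta dr\,.
\]
Combining these bounds with \eqref{eq:rho}, we obtain
\[
g(\pi)\ge d+(1-11\eta)\Phi-2\eta dr\ge d+dr\,(1-(21+8/c_0)\eta)\,.
\]
For each fixed $\eta$, such a family exists at all sufficiently late terms of the sequence. Letting $\eta\to0$ slowly proves (b).

\medskip\noindent\textbf{Part (c).} The standard basis shows that $s_*\ge d$. Part (a) and Theorem~1 of \cite{mukherjee} give
\[
s_*\le\min\{\lceil(d-1)(1+1/\varepsilon)\rceil,\ d(d+1)/2\}\,.
\]
Take any sequence of pairs $(d,\varepsilon)$ with $d\to\infty$ and $s_*=o(d^2)$. Fix $c_0>0$ and apply (b) with $s=\lceil(1+c_0)s_*\rceil$. The family in (b) has a design of value at most $(1+\varepsilon)d$ on at most $s$ lists. So $\varepsilon\ge(1-o(1))d/(s-d)$, that is, $s\ge(1-o(1))(d+d/\varepsilon)$. As $c_0$ is arbitrary,
\begin{equation}
\liminf\frac{s_*}{d+d/\varepsilon}\ge1\,.
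\label{eq:liminf}
\end{equation}
If $d\to\infty$ and $\varepsilon d\to\infty$, the upper bound shows that $s_*=o(d^2)$, and the asymptotic formula follows. If the uniform lower bound were false, then $s_*/\min\{d+d/\varepsilon,d^2\}\to0$ along some sequence. Since $s_*\ge d$, this forces $d\to\infty$ and $s_*=o(d^2)$, which contradicts \eqref{eq:liminf}. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}
\label{sec:exchange proof}

Let $u_1,\dots,u_d$ be the Gram-Schmidt basis of the initial columns, and let $r_j>0$ be the distance of the $j$-th column from the span of the earlier ones. Initially $\det S\ge\prod_jr_j^2$. By the greedy choice, every column $a$ of the family has $|u_j^\top a|\le r_j$. So Hadamard's inequality gives $\det S\le\prod_ju_j^\top Su_j\le(sM)^d\prod_jr_j^2$ at all times, which bounds the number of swaps. For $\zeta=0$, the method stops because there are finitely many multisets.

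Now fix the final $S$ and a list $i$. Put
\[
Q=S^{-1/2}A_iA_i^\top S^{-1/2}\,,\qquad P_t=S^{-1/2}A_{i_t}A_{i_t}^\top S^{-1/2}\,,
\]
so that $\sum_tP_t=I$. The matrix $N_t=(I+Q)^{-1/2}P_t(I+Q)^{-1/2}$ has eigenvalues in $[0,1]$, and hence $\det(I-N_t)\ge1-\Tr N_t$. By the stopping rule,
\[
1+\zeta\ge\det(I+Q-P_t)\ge\det(I+Q)\,(1-\Tr N_t)\,.
\]
Sum over $t$ and use $\sum_tN_t=(I+Q)^{-1}$. If $\lambda_1,\dots,\lambda_d\ge0$ are the eigenvalues of $Q$, then
\[
(1+\zeta)s\ge\Big(\prod_\ell(1+\lambda_\ell)\Big)\Big(s-d+\sum_\ell\frac{\lambda_\ell}{1+\lambda_\ell}\Big)\ge(s-d)(1+\Tr Q)+\Tr Q\,.
\]
This rearranges to $\Tr Q\le(d+\zeta s)/(s-d+1)$. \qed

\subsection{Proofs of Theorems~\ref{thm:error absolute} and~\ref{thm:loss absolute}}
\label{sec:absolute proof}

The matrix $S^{-1/2}[A_{i_1},\dots,A_{i_s}]$ has orthonormal rows and maps the noise vector to $\xi=S^{1/2}(\wt-\theta_*)$. So $\xi$ is $1$-sub-Gaussian. We have $\Err=\max_i\xi^\top Q_i\xi$ with $Q_i=S^{-1/2}A_iA_i^\top S^{-1/2}$, and $\Tr Q_i\le d/(n-d+1)$ by Lemma~\ref{lem:exchange}. Theorem~\ref{thm:error absolute} follows from Lemma~\ref{lem:quadratic} after rescaling the $Q_i$.

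Next take $(i,j,k)\in\cP$ and $z=z_{i,j,k}$. The variable $z^\top(\wt-\theta_*)$ is $\|z\|_{S^{-1}}^2$-sub-Gaussian, and
\[
\|z\|_{S^{-1}}^2\le2\|x_{i,j}\|_{S^{-1}}^2+2\|x_{i,k}\|_{S^{-1}}^2\le2\Tr Q_i\le\frac{2d}{n-d+1}\,.
\]
Misordering the pair requires a deviation of at least $\Delta_{i,j,k}$ in one fixed direction. The Chernoff bound, summed over $\cP$, gives Theorem~\ref{thm:loss absolute}. \qed

\subsection{Proofs of Theorems~\ref{thm:error ranking} and~\ref{thm:loss ranking}}
\label{sec:ranking proof}

The budget condition implies $m\ge144\log(7dK)$ and $m\ge n/(6d)$. Put $\nu^2=648K/m=O(Kd/n)$ and write
\[
S^{1/2}(\wt-\theta_*)=\xi+b\,,\qquad b=S^{1/2}(\E\wt-\theta_*)\,.
\]
We first show that $\xi$ is $\nu^2$-sub-Gaussian and that $\|b\|\le\nu$.

\medskip\noindent\textbf{Fluctuation.} Fix $v\in\R^d$ and let $a_{t,j}=v^\top S^{-1/2}x_{i_t,j}$. Then
\[
v^\top S^{1/2}\wt=\sum_t\sum_{j<k}(a_{t,j}-a_{t,k})\,\psi(N_{t,j,k})\,,\qquad\sum_t\sum_{j<k}(a_{t,j}-a_{t,k})^2=\|v\|^2\,.
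\]
View the first sum as a function of the $smK$ independent Gumbel variables that generate the rankings. Changing the variable of item $j$ in one query of slot $t$ affects only the counts of that slot that involve $j$, each by at most $1$. By Lemma~\ref{lem:log odds}, the sum changes by at most $(36/m)\sum_k|a_{t,j}-a_{t,k}|$. By the Cauchy-Schwarz inequality, the squares of these bounds add up to at most
\[
m\,\frac{36^2}{m^2}\,K\sum_t\sum_j\sum_k(a_{t,j}-a_{t,k})^2=\frac{2592K}m\|v\|^2\,.
\]
So $\xi$ is $\nu^2$-sub-Gaussian by (F4).

\medskip\noindent\textbf{Bias.} The count $N_{t,j,k}$ is binomial with log-odds $z_{i_t,j,k}^\top\theta_*\in[-2,2]$, so its success probability is in $[1/9,8/9]$. The matrix $S^{-1/2}[A_{i_1},\dots,A_{i_s}]$ is a contraction. Therefore Lemma~\ref{lem:log odds} gives
\[
\|b\|^2\le\sum_t\|\E y_t-A_{i_t}^\top\theta_*\|^2\le3d\cdot\frac{K^2}2\cdot49e^{-m/72}\le74dK^2\cdot\frac1{7dK}\cdot\frac{53}m\le\nu^2\,.
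\]
Here one factor $e^{-m/144}$ is bounded by $1/(7dK)$ and the other by $53/m$.

\medskip\noindent\textbf{Prediction error.} With $Q_i$ as in Appendix~\ref{sec:absolute proof}, \eqref{eq:trace one} says that $\Tr Q_i\le1$. By Lemma~\ref{lem:quadratic}, with probability at least $1-\delta$,
\[
\Err\le2\max_i\xi^\top Q_i\xi+2\|b\|^2\le8\nu^2\Lambda+2\nu^2\,.
\]
Since $\Lambda\ge\log2$, this proves Theorem~\ref{thm:error ranking}.

\medskip\noindent\textbf{Ranking loss.} Fix a list $i$, and let $c_k$ be $x_{i,k}$ minus the mean feature vector of the list. Then $A_iA_i^\top=K\sum_kc_kc_k^\top$, so $\sum_k\|c_k\|_{S^{-1}}^2\le1/K$ by \eqref{eq:trace one}. Since $z_{i,j,k}=c_j-c_k$, we get $\omega_{i,j,k}\le1$. Moreover, \eqref{eq:trace one} gives $\sum_{j<k}\omega_{i,j,k}\le K/2$, which is the claim about the average.

Take a pair with gap $\Delta>0$ and feature difference $z$, and put $\sigma=\nu\|z\|_{S^{-1}}$. Then $z^\top(\wt-\theta_*)$ is a $\sigma^2$-sub-Gaussian variable plus a constant of magnitude at most $\sigma$. Since $(\Delta-\sigma)_+^2\ge\Delta^2/2-\sigma^2$, the pair is misordered with probability at most
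\[
\exp\left[-\frac{(\Delta-\sigma)_+^2}{2\sigma^2}\right]\le2\exp\left[-\frac{\Delta^2}{4\sigma^2}\right].
\]
Finally, $\sigma^2=1296\,\omega_{i,j,k}/m=O(\omega_{i,j,k}\,d/n)$. Summing over $\cP$ proves Theorem~\ref{thm:loss ranking}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower proof}

For a unit vector $v$, \emph{list $v$} has feature vectors $v,0,\dots,0$. On a collection of such lists, let $X=\max_v(v^\top(\wt-\theta_*))^2$. Then $\Err=X$ for absolute feedback and $\Err=(K-1)X$ for ranking feedback. If a collection has fewer than $L$ lists, we fill it with duplicates.

Suppose that $t=v^\top(\theta'-\theta)\in[-1,1]$. The KL divergence between the feedback on list $v$ under $\theta$ and under $\theta'$ is at most $t^2$. Indeed, for absolute feedback it equals $t^2/2$. For ranking feedback it is at most the divergence between two shifted Gumbel laws, which is $e^t-1-t\le t^2$.

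Let $D=d-1$ and $\alpha\in(0,1]$. For $u\in\{0,1\}^D$, let $P_u$ be the law of the whole interaction under $\theta_u=\alpha(u,0)$. Let $u^a$ be $u$ with bit $a$ flipped, and let $v_t$ be the list queried in round $t$. By the chain rule,
\begin{equation}
\sum_{a=1}^D\KL(P_u\|P_{u^a})\le\alpha^2\,\E_u\sum_{t=1}^n\sum_{a=1}^Dv_{t,a}^2\le\alpha^2n\,.
\label{eq:kl}
\end{equation}
Let $\hat u\in\{0,1\}^D$ be a nearest point to the first $D$ coordinates of $\wt/\alpha$. A wrong bit of $\hat u$ implies an error of at least $\alpha/2$ in that coordinate.

\medskip\noindent\textbf{Part (a).} We use three constructions.

\emph{Case 1.} Take the lists $e_1,\dots,e_d$ and $\alpha^2=(D/n)\log(1/(4\delta))\le1$. By \eqref{eq:kl}, some $a$ has $\KL(P_0\|P_{0^a})\le\log(1/(4\delta))$. By (F5), $P_0(\hat u\ne0)+P_{0^a}(\hat u=0)\ge2\delta$. So under one of these two parameters, with probability at least $\delta$,
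\[
X\ge\alpha^2/4=\Omega(d\log(2/\delta)/n)\,.
\]

\emph{Case 2.} Assume $D>16$. Take the same lists and $\alpha^2=D\log D/(8n)\le1$. Suppose that $P_u(\hat u=u)\ge1/2$ for all $u$. By \eqref{eq:kl}, for each $u$ at least $D/2$ indices $a$ have $\KL(P_u\|P_{u^a})\le(\log D)/4$. For these, (F5) gives $P_{u^a}(\hat u=u)\ge1/(4\sqrt D)$. Therefore
\[
2^D\frac{\sqrt D}8\le\sum_u\sum_aP_{u^a}(\hat u=u)\le\sum_uP_u(\hat u\ne u)\le\frac{2^D}2\,,
\]
which contradicts $D>16$. So under some $\theta_u$, we have $X\ge\alpha^2/4=\Omega(d\log d/n)$ with probability at least $1/2$.

\emph{Case 3.} Let $q=\max\{1,\min\{d,\lfloor\log_5(L/d)\rfloor\}\}$, and note that $q\le\Lambda$. Split $[d]$ into $\lceil d/q\rceil\le2d/q$ blocks of size at most $q$. If $q=1$, take the lists $e_1,\dots,e_d$. Otherwise take a $1/2$-net of the unit sphere of each block, which needs at most $d\,5^q\le L$ lists. In either case, $X$ is at least a quarter of the squared norm of $\wt-\theta_*$ on any block.

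Let $\alpha^2=D/(2n)$. Then all gaps are at most $\sqrt q\,\alpha\le1$. We now follow Assouad's method \cite{tsybakov}. By (F5), Jensen's inequality, and \eqref{eq:kl}, the average of $P_u(\hat u_a\ne u_a)$ over $u$ and $a$ is at least $\frac12(1-\sqrt{\alpha^2n/(2D)})=\frac14$. So under some $\theta_u$, the expected number of wrong bits is at least $D/4$, and at least $D/8\ge d/16$ bits are wrong with probability at least $1/8$. Then some block has at least $q/32$ wrong bits, and
\[
X\ge q\alpha^2/512=\Omega(dq/n)\,.
\]

All three constructions obey Assumption~\ref{ass:bounded}. By the definition of $q$, we have $\Lambda\le\log(2/\delta)+\log d+(q+1)\log5$. When $D\le16$, we also have $\log d\le3q$. So the best of the three, which does not depend on the algorithm, gives $X=\Omega(d\Lambda/n)$ with probability at least $\delta$.

In Case 1, $\|\theta_*\|\le\alpha\le1$. In the other cases, $\|\theta_*\|^2\le D\alpha^2\le1$ once $n\ge d^2\log d$. All parameters are orthogonal to $e_d$, so a rotation that maps $e_d$ to $\mathbf 1_d/\sqrt d$ yields \eqref{eq:unit ball}.

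\medskip\noindent\textbf{Part (b).} Take the lists $e_1,\dots,e_d$ and the parameters $\Delta(2u-\mathbf 1_D,0)$. Then $|\cP|=D(K-1)$, and \eqref{eq:kl} holds with $\alpha=2\Delta$. For $a\le D$ and $k\ge2$, the correct order of items $1$ and $k$ in list $e_a$ differs under $u$ and $u^a$. By (F5), the two probabilities of misordering them add up to at least $\frac12\exp[-\KL(P_u\|P_{u^a})]$. Average over $u$, sum over $a$ and $k$, and apply Jensen's inequality. The average of $\E_u[\Rn]$ is then at least $\frac14|\cP|\exp[-4\Delta^2n/D]$, and $D\ge d/2$. \qed

\section{Supporting Lemmas}
\label{sec:lemmas}

The first three lemmas are used for Theorem~\ref{thm:main}(b). The quantities $\rho$ and $\beta_j$ are defined in Appendix~\ref{sec:main proof}.

\begin{lemma}
\label{lem:deletion}
Let $V\succ0$ be a $d\times d$ matrix and $b_1,\dots,b_{d-1}\ge0$. There is a permutation $\tau$ of $[d]$ with
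\[
\log\rho(V)\ge\sum_{j=1}^{d-1}b_j-2\sum_{j:\ \|\beta_j(V,\tau)\|^2<jb_j}b_j\,.
\]
\end{lemma}
\begin{proof}
We choose $\tau(d),\tau(d-1),\dots$ in turn. Suppose that $j+1\ge2$ coordinates remain, and let $U$ be the principal submatrix of $V$ on them. The numbers
\[
p_k=\frac{(j+1)U_{kk}}{\Tr U}\,,\qquad q_k=\frac{(j+1)(U^{-1})_{kk}}{\Tr U^{-1}}
\]
both average to $1$ over $k$. So some $k$ has $p_k+(1+jb_j)q_k\ge2+jb_j$. Set $\tau(j+1)=k$, and let $U'$ be $U$ without row and column $k$. This determines $\|\beta_j\|$, which does not depend on the order of the coordinates that are left. The block inversion formula gives
\[
\Tr U^{-1}=\Tr(U')^{-1}+(1+\|\beta_j\|^2)(U^{-1})_{kk}\,.
\]
Since also $\Tr U=\Tr U'+U_{kk}$, we get
\[
\frac{\rho(U')}{\rho(U)}=\left(1+\frac{1-p_k}j\right)\left(1+\frac{1-(1+\|\beta_j\|^2)q_k}j\right).
\]
Both factors are positive, and $\log(1+x)\le x$ yields
\[
\log\rho(U)-\log\rho(U')\ge\frac{p_k+(1+\|\beta_j\|^2)q_k-2}j\,.
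\]
If $\|\beta_j\|^2\ge jb_j$, the right-hand side is at least $b_j$. In any case it is at least $-b_j$, because $p_k+q_k\ge(2+jb_j)/(1+jb_j)\ge2-jb_j$. Sum over $j$ and use that $\rho=1$ for a $1\times1$ matrix.
\end{proof}

\begin{lemma}
\label{lem:wishart}
Fix $c_0>0$ and $\eta\in(0,1)$, and let $R=4(1-(1+c_0)^{-1/2})^{-2}$. The following holds for all large $d$, all $s\ge(1+c_0)d$, and all $j$ with $\eta d\le j<d$. Let $G$ be a $j\times s$ standard Gaussian matrix with singular values $\sigma_\ell$, and put $\mu_\ell=\min\{\sigma_\ell^{-2},R/s\}$. Then
\[
\PP\left(\sum_{\ell=1}^j\mu_\ell<\frac{(1-\eta)j}{s-j}\right)\le\exp\left[-\frac{\eta^4d^2}{32R^3}\right].
\]
\end{lemma}
\begin{proof}
Let $\Psi(G)=s\sum_\ell\mu_\ell$. The map $\sigma\mapsto\min\{s/\sigma^2,R\}$ is $(2R^{3/2}/\sqrt s)$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Since $j\le s$, the function $\Psi$ is $2R^{3/2}$-Lipschitz.

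Next we bound its median. We have $\sqrt s-\sqrt j\ge2\sqrt{s/R}$. So by (F1), $\Psi(G)=s\Tr(GG^\top)^{-1}$ with probability at least $1-e^{-s/(2R)}$. The reciprocal of a diagonal entry of $(GG^\top)^{-1}$ is the squared distance of one row from the span of the others, which has law $\chi^2_{s-j+1}$. The average $Z$ of these $j$ reciprocals has mean $s-j+1\ge c_0d$ and variance at most $2(s-j+1)$. By Chebyshev's inequality, $Z\le(1+\eta/4)(s-j+1)$ with probability at least $1-32/(\eta^2c_0d)$. By convexity, $\Tr(GG^\top)^{-1}\ge j/Z$. Hence for large $d$, the median of $\Psi$ is at least $(1-\eta/2)sj/(s-j)$.

The event in the lemma thus requires $\Psi$ to fall below its median by at least $\eta j/2\ge\eta^2d/2$. Apply (F2).
\end{proof}

The next lemma adapts the proportional volume sampling of Nikolov et al.~\cite{nikolov}, so that it controls the trace as well as the trace of the inverse.

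\begin{lemma}
\label{lem:rounding}
Let $L>d$ and $\gamma_1,\dots,\gamma_L\in\R^d$ satisfy $d/2\le\|\gamma_i\|^2\le2d$. Let $p$ be a distribution on $[L]$ with $V=\sum_ip_i\gamma_i\gamma_i^\top\succ0$. There is a nonnegative integer vector $w$ with $\sum_iw_i=L$ and $\supp w\subseteq\supp p$ such that $\Sigma=\sum_iw_i\gamma_i\gamma_i^\top\succ0$ and
\[
\rho(\Sigma)\le\left(1+\frac{4d}{L-d}\right)\rho(V)\,.
\]
\end{lemma}
\begin{proof}
Draw $y_1,\dots,y_L$ independently, each equal to $\gamma_i$ with probability $p_i$, and let $\Sigma=\sum_ty_ty_t^\top$. For a $d$-subset $J\subseteq[L]$, let $D_J=\det([y_t]_{t\in J})^2$. The Cauchy-Binet formula gives $\det\Sigma=\sum_JD_J$ and $\E D_J=d!\det V$. The same computation applies to the principal minors of order $d-1$. Thus
\[
\E\det\Sigma=\frac{L!}{(L-d)!}\det V\,,\qquad\E\Tr\adj\Sigma=\frac{L!}{(L-d+1)!}\Tr\adj V\,.
\]
Let $\tilde\E$ be the expectation after reweighting the outcomes by $\det\Sigma/\E\det\Sigma$. Singular outcomes get weight zero and have $\Tr\adj\Sigma\ge0$. Therefore
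\[
\tilde\E\Tr\Sigma^{-1}\le\frac{\E\Tr\adj\Sigma}{\E\det\Sigma}=\frac{\Tr V^{-1}}{L-d+1}\,.
\]
The vectors outside $J$ are independent of $D_J$, and those in $J$ contribute at most $2d^2\le4d\Tr V$ to $\Tr\Sigma$. So $\E[D_J\Tr\Sigma]\le(L+3d)\Tr(V)\,\E D_J$. Summing over $J$ gives $\tilde\E\Tr\Sigma\le(L+3d)\Tr V$. By the Cauchy-Schwarz inequality,
\[
\left(\tilde\E\sqrt{\rho(\Sigma)}\right)^2\le\frac{L+3d}{L-d+1}\,\rho(V)\,.
\]
Some nonsingular outcome is at least as good as this average. Let $w$ be its vector of multiplicities.
\end{proof}

The next lemma uses the Gaussian linearization of Hsu et al.~\cite{hsu}.

\begin{lemma}
\label{lem:quadratic}
Let $\xi\in\R^d$ be $\nu^2$-sub-Gaussian, and let $Q_1,\dots,Q_L\succeq0$ have trace at most $1$. Then $\max_i\xi^\top Q_i\xi\le4\nu^2\Lambda$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $0\preceq Q\preceq I$, and let $\gamma$ be a standard Gaussian vector independent of $\xi$. Then
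\[
\E\exp\left[\frac{\xi^\top Q\xi}{4\nu^2}\right]=\E\exp\left[\frac{\gamma^\top Q^{1/2}\xi}{\sqrt2\,\nu}\right]\le\E\exp\left[\frac{\gamma^\top Q\gamma}4\right]=\det(I-Q/2)^{-1/2}\le2^{\Tr(Q)/2}\,,
\]
because $1-x/2\ge2^{-x}$ on $[0,1]$. If $\log L\le d$, apply Markov's inequality to each $Q_i$ and take a union bound. Otherwise apply it to $Q=I$ and use $Q_i\preceq I$.
\end{proof}

\begin{lemma}
\label{lem:log odds}
Let $m\ge1$. Consecutive values of $\psi$ differ by at most $36/m$. If $N$ is binomial with parameters $m$ and $p\in[1/9,8/9]$, then
\[
\left|\E\psi(N)-\log\frac p{1-p}\right|\le7e^{-m/144}\,.
\]
\end{lemma}
\begin{proof}
The increments of $h$ lie between $0$ and $1/(\lfloor m/18\rfloor+1)\le18/m$, which gives the first claim. From $H_N=\int_0^1\frac{1-t^N}{1-t}\,dt$ and $\E t^N=(1-p+pt)^m$, we get
\[
\E H_N=\int_{1-p}^1\frac{1-y^m}{1-y}\,dy=H_m+\log p+\sum_{\ell>m}\frac{(1-p)^\ell}\ell\,.
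\]
The last sum is at most $4(8/9)^m\le4e^{-m/144}$. The difference $h(N)-H_N$ lies in $[0,m/18]$ and vanishes unless $N\le mp/2$. By the Chernoff bound, this event has probability at most $e^{-mp/8}\le e^{-m/72}$. Since $(m/18)e^{-m/144}\le3$, we conclude that
\[
0\le\E h(N)-H_m-\log p\le7e^{-m/144}\,.
\]
The same holds for $m-N$ and $1-p$. Subtracting the two bounds gives the second claim.
\end{proof}

\section{Related Work}
\label{sec:related}

The equivalence of D- and G-optimal designs is due to Kiefer and Wolfowitz \cite{kw}. A multiresponse version goes back to Fedorov \cite{fedorov}. Mukherjee et al.~\cite{mukherjee} state it for lists, together with the support bound, and introduce the learning problem that we study.

The closest results to Theorem~\ref{thm:main}(a) are the rank-one analyses of local search in \cite{madan,bhaskara}. Our proof first adds a list and then removes one, as Fampa and Lee \cite{fampa} do for vectors. The lower bounds in \cite{bhaskara,fampa} concern a different quantity, the $\ell_p$ norm, $p<2$, of the coefficients that represent a vector. Integrality gaps for designs with integer weights \cite{nikolov} do not imply Theorem~\ref{thm:main}(b) either, since it allows real weights. Theorem~\ref{thm:main}(c) is analogous to the optimal coreset size for enclosing balls of B\u{a}doiu and Clarkson \cite{badoiu}. The question of whether weights help also arises in lower bounds for spectral sparsification \cite{srivastava}.

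Our estimator for ranking feedback combines two known ideas: splitting rankings into pairs \cite{azari,hajek}, and regressing empirical log-odds on features \cite{berkson}. For $K=2$, Jun et al.~\cite{jun} bound the error of the maximum-likelihood estimate in a fixed direction, after a warm-up of order $d^2$ samples. Mason et al.~\cite{mason} attribute this warm-up to bias and conjecture that bias-corrected estimates would shorten it. Theorem~\ref{thm:error ranking} needs $O(d\log(dK))$ samples and covers all $K$.

Thekumparampil et al.~\cite{thekumparampil} apply D-optimal design to $K$-subsets of one pool of items. Their prediction error has the same $K^6d^2/n$ scaling as \cite{mukherjee}, whose analysis builds on the confidence bound of Zhu et al.~\cite{zhu}. Lee et al.~\cite{lee} show that longer rankings help an adaptive agent that selects subsets in random contexts. With subsets of size $K$, their bound on policy suboptimality is $\tilde O(d/\sqrt{Kn}+d^2K^4/n)$, and their lower bound is $\Omega(d/(K\sqrt n))$. Their objective and query model differ from ours, so neither set of results implies the other.

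\end{document}
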